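\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\title{On the Optimal Linear Convergence Rate of a\\ Generalized Proximal Point Algorithm with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized proximal point algorithm (PPA) with proximal parameter $c$ converges linearly when the inverse of the maximal monotone operator is Lipschitz continuous at $0$ with modulus $a$. By results of Tao and Yuan and of Gu and Yang, its best convergence factor is $a/\sqrt{a^2+c^2}$. We add one momentum term with a constant coefficient and obtain, under the same assumption, a factor $\rho$ given in closed form by the root of a cubic. For every $a/c$, it is strictly smaller than the factor above and than the known factor of the restarted accelerated PPA with any restart period. It is preserved under summable relative errors and can be reached asymptotically without knowing $a$. We prove that $\rho$ is exactly optimal among stationary schemes with any finite memory when the Lipschitz inequality is required along the iterates. Under the full Lipschitz condition, no deterministic method based on the same resolvent guarantees a factor below $\rho^{4/3}$ in infinite dimension.
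\end{abstract}

\section{Introduction}

Throughout, $H$ is a real Hilbert space and $T:H\to2^H$ is maximal monotone. We are concerned with the inclusion
\begin{equation}\label{prob}
0\in T(z),
\end{equation}
which is assumed to be solvable. Fix $c>0$, and let $J:=(I+cT)^{-1}$ be the resolvent and $R:=2J-I$ the reflected resolvent. The proximal point algorithm (PPA) iterates $J$. Its generalized version \cite{EB} is
\begin{equation}\label{gppa}
z^{k+1}=z^k-\gamma\,(z^k-J(z^k)),\qquad \gamma\in(0,2).
\end{equation}
It covers relaxed forms of the augmented Lagrangian method, of Douglas--Rachford splitting and of the alternating direction method of multipliers (ADMM).

Suppose that $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a>0$ (Definition \ref{lip}), and put $t:=a/c$. Rockafellar \cite{Rock} proved that the PPA eventually reduces the distance to the solution by the factor $t/\sqrt{1+t^2}$ per step. Tao and Yuan \cite[Theorems 3.5 and 4.7]{TY} extended this to \eqref{gppa} and to an inexact version, with the squared factor $1-\min(\gamma,2\gamma-\gamma^2)/(1+t^2)$. They also observed that the Lipschitz inequality is needed only along the iterates. Gu and Yang \cite{GY} then found the tight squared factor for every $\gamma$,
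\[
\max\Big\{1-\frac{\gamma(2-\gamma)}{1+t^2},\ \Big(1-\frac{\gamma}{1+t}\Big)^2\Big\};
\]
see \cite{Ou} for metrically subregular operators. Thus no choice of $\gamma$ improves on Rockafellar's factor, and a better rate requires a change of the scheme.

For large $t$, the best guarantee that we know of comes from restarting. The accelerated PPA of Kim \cite{Kim}, which is equivalent to the Halpern iteration analyzed by Lieder \cite{Lie}, finds with $n$ resolvents a point $z$ such that $\|z-J(z)\|\le\|z^0-z^*\|/n$. Restarting it from $J(z)$ gives the factor $(t/n)^{1/n}$ per resolvent. This argument is given in \cite[Section 5]{Kim} for strongly monotone operators, but it uses only the Lipschitz inequality. Restarts under growth conditions and under metric subregularity are studied in \cite{PR,DLY}.

In this paper we study the two-step scheme
\begin{equation}\label{exact}
[\text{Exact Version}]:\qquad z^{k+1}=z^k-\gamma\,(z^k-J(z^k))+\beta\,(R(z^k)-R(z^{k-1})),
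\end{equation}
which, like \eqref{gppa}, needs one resolvent per iteration. Momentum terms of this type, with coefficients depending on $k$, have been used to improve sublinear rates \cite{Kim,BN,YKSR}. Our coefficients are constant. Let $\varphi:=(1+\sqrt5)/2$, let $r$ be the unique root in $(1,\varphi)$ of
\begin{equation}\label{cubic}
r^3-2r=\kappa:=\frac{t^2-1}{t^2+1},
\end{equation}
and set
\begin{equation}\label{par}
\begin{gathered}
s:=r-\frac1r,\qquad \sigma:=\frac{\sqrt{1-s^2}}{r},\qquad \mu:=\frac{s}{1+r\sigma},\qquad
\rho=\rho(t):=\sqrt{\frac{1-\sigma}{1+\sigma}},\\
\gamma:=(1+\mu)(1-\rho^2),\qquad \beta:=\mu\rho^2 .
\end{gathered}
\end{equation}
Our results are the following.
\begin{itemize}
\item[(1)] Under the assumption on $T$ made in \cite{Rock,TY}, the scheme \eqref{exact} and its inexact version satisfy $\|z^k-z^*\|=O(\rho^k)$ (Theorems \ref{main} and \ref{inexlin}). For every $t$, the factor $\rho$ is strictly smaller than all the factors quoted above (Proposition \ref{compare}).
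\item[(2)] When the Lipschitz inequality is assumed along the iterates, $\rho$ is the exact optimal factor among all stationary schemes with finite memory (Theorem \ref{stat}).
\item[(3)] Even for globally Lipschitz $T^{-1}$, no deterministic method based on $J$ guarantees in infinite dimension a factor below an explicit number $\underline\rho\ge\rho^{4/3}$ (Theorem \ref{det}). So at most one quarter of the resolvent evaluations can still be saved asymptotically.
\end{itemize}
The factors per resolvent compare as follows.
\begin{center}
\begin{tabular}{c|cccc}
 & \eqref{gppa}, best $\gamma$ & restart, best $n$ & $\rho$ & lower bound $\underline\rho$\\ \hline
$t=1$ & $1/\sqrt2=0.707$ & $0.693$ & $1/\sqrt3=0.577$ & $1/2$\\
$t=10$ & $0.995$ & $0.964$ & $0.942$ & $0.926$\\
$t\to\infty$ & $1-0.5/t^2$ & $1-0.368/t$ & $1-0.601/t$ & $1-0.770/t$
\end{tabular}
\end{center}
Unlike \cite{TY}, we keep $c$ fixed, and our estimate of the distance is R-linear. The quantity that contracts at every step is an auxiliary one.

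Section \ref{pre} collects preliminaries. Sections \ref{secex} and \ref{secin} treat the exact and the inexact version. Section \ref{secas} removes the need to know $a$, and Section \ref{secopt} contains the lower bounds. Section \ref{secadmm} specializes the rate to ADMM, and Section \ref{seccon} concludes.

\section{Preliminaries}\label{pre}

\subsection{Some Definitions}

\begin{definition}[\cite{Rock}]\label{lip}
The operator $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$ if $T^{-1}(0)=\{z^*\}$ and there is $\tau>0$ such that $\|z-z^*\|\le a\|w\|$ for all $w\in T(z)$ with $\|w\|\le\tau$.
\end{definition}

Given a sequence $\{z^k\}$ and a solution $z^*$ of \eqref{prob}, we write
\[
x^k:=J(z^k)-z^*,\qquad g^k:=z^k-J(z^k),\qquad y^k:=z^k-z^*,\qquad v^k:=R(z^k)-z^*,
\]
so that $y^k=x^k+g^k$ and $v^k=x^k-g^k$. Since $g^k/c\in T(J(z^k))$, we have $\ip{x^k}{g^k}\ge0$. Hence $\|g^k\|\le\|y^k\|$ and $\|v^k\|\le\|y^k\|$. Under Definition \ref{lip}, the inequality
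\begin{equation}\label{EB}
\|x^k\|\le t\|g^k\|
\end{equation}
holds as soon as $\|g^k\|\le c\tau$. To require \eqref{EB} for all large $k$ is the weaker assumption of \cite[Remark 3]{TY}, which we call the Lipschitz inequality \emph{along the iterates}.

\subsection{An Example}\label{example}

As in \cite{TY}, consider $T(z_1,z_2)=(z_2,-z_1)/a$ on $\mathbb R^2$. Its inverse is Lipschitz continuous with modulus $a$, and \eqref{EB} always holds with equality. The map $R$ is a rotation whose angle is not a multiple of $\pi$.

\subsection{Some Known Results and Identities}

We use the following standard facts; see \cite{BC}. The map $R$ is nonexpansive, and $w\in T(x)$ implies $J(x+cw)=x$. Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator. The inverse of a bounded monotone linear map is maximal monotone. The next lemma combines Opial's lemma with the demiclosedness of $I-J$.

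\begin{lemma}\label{opial}
If $z^k-J(z^k)\to0$ and $\|z^k-z^*\|$ converges for every solution $z^*$ of \eqref{prob}, then $\{z^k\}$ converges weakly to a solution.
\end{lemma}

In \eqref{par}, the numbers $s,\sigma,\mu,\rho$ lie in $(0,1)$, and $r$ and $\rho$ are continuous increasing functions of $t$. We also need
\[
K:=r^2(1-\sigma^2),\qquad \alpha:=\mu r(1-\sigma),\qquad \nu:=\mu\sigma r(1+r),\qquad B:=r\sqrt{1+s}\in(1,2.29).
\]

\begin{lemma}\label{ident}
The following identities hold.
\begin{itemize}
\item[i)] $\mu(1+r\sigma)=s$ and $\mu s=1-r\sigma$.
\item[ii)] $K=2r^2-3+r^{-2}=(r^2-1)(2r^2-1)/r^2$, \ $\sqrt K=\rho r(1+\sigma)$ and $\alpha=\rho\mu\sqrt K$.
\item[iii)] $\nu=r^2-1-\alpha=\alpha/\rho^2-\mu^2(r^2-1)$.
\item[iv)] $r^4\sigma^2=3r^2-r^4-1=1-s\kappa$ and $1-\kappa^2=(r^2-1)r^4\sigma^2$.
\item[v)] $1+\mu^2-2\kappa\mu=(1-\mu)^2B^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Items i), ii) and iv) follow by substituting $r^2\sigma^2=1-s^2$, $s=r-1/r$ and $\kappa=r^3-2r$. By i), $r^2-1=\mu r(1+r\sigma)$ and $\mu^2(r^2-1)=\mu r(1-r\sigma)$, which gives iii). Also by i), $2\mu=s(1+\mu^2)$. So $(1+\mu^2-2\kappa\mu)/(1-\mu)^2=(1-s\kappa)/(1-s)=r^2(1+s)$.
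\end{proof}

\section{Convergence of the Exact Version}\label{secex}

\subsection{Global Convergence}

Global convergence needs no regularity of $T^{-1}$. It holds whenever
\begin{equation}\label{range}
\gamma>0,\qquad \beta\ge0,\qquad \gamma+2\beta<2 .
\end{equation}
The choice \eqref{par} is admissible, because then $\gamma+2\beta=1-\rho^2+\mu(1+\rho^2)<2$.

\begin{theorem}[Global convergence]\label{global}
Let $\{z^k\}$ be generated by \eqref{exact} under \eqref{range}, from arbitrary $z^{-1},z^0$. Then $g^k\to0$ and $\{z^k\}$ converges weakly to a solution of \eqref{prob}. If $z^{-1}=z^0$, then $\sup_k\|y^k\|\le C\|y^0\|$, where $C$ is a continuous function of $(\gamma,\beta)$ alone.
\end{theorem}
\begin{proof}
Put $h:=\gamma/(1-\beta)\in(0,2)$, $p^k:=(y^k-\beta v^{k-1})/(1-\beta)$ and $q^k:=v^{k-1}-p^k$. By \eqref{exact} and $v^k=y^k-2g^k$,
\begin{equation}\label{pq}
y^k=p^k+\beta q^k,\qquad p^{k+1}=p^k-hg^k,\qquad q^{k+1}=\beta q^k-(2-h)g^k .
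\end{equation}
Let $\Psi_k:=\|p^k\|^2/h+\|q^k\|^2/(2-h)$. The Cauchy--Schwarz inequality gives $\|y^k\|^2\le2\Psi_k$, and expanding the squares gives
\begin{equation}\label{psi}
\Psi_{k+1}=\Psi_k-\frac{1-\beta^2}{2-h}\|q^k\|^2-2\ip{x^k}{g^k}.
\end{equation}
So $\Psi_k$ is nonincreasing and $q^k\to0$. By \eqref{pq}, $g^k\to0$ and $\|y^k\|^2\to h\lim\Psi_k$. This holds for every solution $z^*$, so Lemma \ref{opial} applies. The last assertion follows from $\|y^k\|^2\le2\Psi_0$ and $\|v^{-1}\|\le\|y^0\|$.
\end{proof}

\subsection{Linear Convergence}

From now on the parameters are given by \eqref{par}. For an \emph{arbitrary} sequence $\{z^k\}$, define
\begin{align*}
e_k&:=\kappa(\|y^k\|^2+\|v^k\|^2)-2\ip{y^k}{v^k}=\tfrac{4}{1+t^2}\big(t^2\|g^k\|^2-\|x^k\|^2\big),\\
m_k&:=\|y^k\|^2-\|v^k\|^2=4\ip{x^k}{g^k}\ge0,\\
d_k&:=\|y^{k+1}-y^k\|^2-\|v^{k+1}-v^k\|^2\ge0 .
\end{align*}
Thus \eqref{EB} means $e_k\ge0$. The inequality $d_k\ge0$ expresses monotonicity between consecutive iterates. It is not used in the rate estimates of \cite{Rock,TY,GY}. Define also
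\[
\ell^k:=v^k+\frac{y^k}r-\alpha v^{k-1},\qquad
\hat\ell^k:=r(1+\sigma)y^{k+1}-\mu\Big(y^k+\frac{v^k}r\Big),\qquad
\Phi_k:=\|\ell^k\|^2+\frac{e_k}r+\nu m_k .
\]

\begin{lemma}\label{key}
For every sequence $\{z^k\}$,
\begin{align}
\hat\ell^k-\ell^k&=r(1+\sigma)\big[y^{k+1}-y^k+\gamma g^k-\beta(v^k-v^{k-1})\big],\label{defect}\\
\Phi_{k+1}&=\rho^2\Big(\|\hat\ell^k\|^2+\mu^2\frac{e_k}{r}+\nu m_k\Big)-\alpha d_k .\label{keyid}
\end{align}
In particular, \eqref{exact} is equivalent to $\hat\ell^k=\ell^k$.
\end{lemma}
\begin{proof}
By \eqref{par} and Lemma \ref{ident} i), we have $r(1+\sigma)\beta=\alpha$ and
\[
r(1+\sigma)\Big(1-\frac\gamma2\Big)=r(1-\mu\sigma)=\mu+\frac1r,\qquad
r(1+\sigma)\Big(\frac\gamma2+\beta\Big)=r(\sigma+\mu)=1+\frac\mu r .
\]
Since $g^k=(y^k-v^k)/2$, this proves \eqref{defect}.

For \eqref{keyid}, we omit the index $k$ and mark the index $k+1$ by a prime. By Lemma \ref{ident} ii),
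\begin{align*}
\|\ell'\|^2&=\|v'+y'/r\|^2-2\alpha\ip{v}{v'}-\tfrac{2\alpha}r\ip{v}{y'}+\rho^2\mu^2K\|v\|^2,\\
\rho^2\|\hat\ell\|^2&=K\|y'\|^2-2\alpha\ip{y}{y'}-\tfrac{2\alpha}r\ip{v}{y'}+\rho^2\mu^2\|y+v/r\|^2,\\
\alpha d&=\alpha(m+m')-2\alpha\ip{y}{y'}+2\alpha\ip{v}{v'} .
\end{align*}
Moreover, $K-r^{-2}=2r^2-3$ and $\kappa/r=r^2-2$ give
\[
K\|y'\|^2-\|v'+y'/r\|^2=\frac{e'}r+(r^2-1)m',\qquad K\|v\|^2-\|y+v/r\|^2=\frac er-(r^2-1)m .
\]
Therefore
\[
\|\ell'\|^2-\rho^2\|\hat\ell\|^2+\alpha d=-\frac{e'}r-(r^2-1-\alpha)m'+\rho^2\mu^2\frac er+\big(\alpha-\rho^2\mu^2(r^2-1)\big)m .
\]
By Lemma \ref{ident} iii), this is \eqref{keyid}.
\end{proof}

The quantity $\Phi_k$ alone does not bound $\|y^k\|$. To complete it, we use the norm on $H\times H$ given by
\[
N(y,v)^2:=\|y\|^2+\|v\|^2-2\kappa\ip yv=\|y-\kappa v\|^2+(1-\kappa^2)\|v\|^2 ,
\]
which is symmetric in its arguments. Put $N_k:=N(y^k,v^k)$ and $Z_k:=N(y^k,v^k-\ell^k)$. When $e_k\ge0$, put
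\[
E_k:=\max\{\sqrt{\Phi_k},\,Z_k/B\}.
\]
Then
\begin{equation}\label{norm}
(1-\kappa^2)\|y^k\|^2\le N_k^2=\tfrac4{1+t^2}\big(\|x^k\|^2+t^2\|g^k\|^2\big),\qquad N_k\le Z_k+\|\ell^k\|\le(B+1)E_k .
\end{equation}

\begin{lemma}\label{contr}
If a sequence satisfies \eqref{EB} at the indices $k$ and $k+1$, then
\[
E_{k+1}\le\rho\,\big(E_k+\|\hat\ell^k-\ell^k\|\big).
\]
\end{lemma}
\begin{proof}
Let $\varepsilon:=\|\hat\ell^k-\ell^k\|$. Since $e_k,m_k,d_k\ge0$ and $\mu<1$, \eqref{keyid} gives $\sqrt{\Phi_{k+1}}\le\rho(\sqrt{\Phi_k}+\varepsilon)$.

Next, $1+r^{-2}+2\kappa/r=K$, so
\[
N(p,\sqrt Kq-p/r)^2=K\|p\|^2+K\|q\|^2-2\sqrt K(\kappa+1/r)\ip pq
\]
is symmetric in $p$ and $q$. For $p=y^{k+1}$ and $q=\rho\mu v^k$, the left side is $Z_{k+1}^2$, and $\sqrt Kp-q/r=\rho(\mu y^k+\hat\ell^k)$. Hence
\[
Z_{k+1}=\rho N(\mu y^k+\hat\ell^k,\mu v^k)\le\rho\big(\mu Z_k+N(\ell^k,\mu\ell^k)+\varepsilon\big).
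\]
By Lemma \ref{ident} v), $N(\ell^k,\mu\ell^k)=(1-\mu)B\|\ell^k\|\le(1-\mu)BE_k$. So $Z_{k+1}\le\rho(BE_k+\varepsilon)$, and the claim follows from $B>1$.
\end{proof}

We can now prove the linear rate.

\begin{theorem}[Linear convergence]\label{main}
Let $\{z^k\}$ be generated by \eqref{exact} with the parameters \eqref{par}.
\begin{itemize}
\item[(1)] If $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$, or more generally if \eqref{EB} holds for all large $k$, then $E_{k+1}\le\rho E_k$ for all large $k$, and
\[
\|z^k-z^*\|=O(\rho^k).
\]
\item[(2)] If $z^{-1}=z^0$ and \eqref{EB} holds for all $k\ge0$, then for all $k\ge0$
\[
\frac{\|z^k-z^*\|}{1+t}\le\|z^k-J(z^k)\|\le11\,\rho^k\,\|z^0-J(z^0)\| .
\]
\end{itemize}
\end{theorem}
\begin{proof}
(1) By Theorem \ref{global}, $g^k\to0$. So Definition \ref{lip} implies \eqref{EB} for all large $k$. Now apply Lemma \ref{contr} with $\hat\ell^k=\ell^k$, and then \eqref{norm}.

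(2) The first inequality follows from \eqref{EB}. For the second we estimate $E_0$. By $\mu\le s$ and Lemma \ref{ident} iv),
\[
\frac{\nu}{\sqrt{1-\kappa^2}}\le\Big(1+\frac1r\Big)\sqrt{1-\frac1{r^2}}\le\frac{3\sqrt3}4<1.3 .
\]
Since $v^{-1}=v^0$, Lemma \ref{ident} iii) gives $\ell^0=(y^0-\kappa v^0)/r+\nu v^0$. Hence $\|\ell^0\|^2\le2.69N_0^2$ by the Cauchy--Schwarz inequality. Also $e_0\le N_0^2$ and $m_0\le\frac{1+t^2}{2t}N_0^2=N_0^2/\sqrt{1-\kappa^2}$. Thus $\Phi_0\le5N_0^2$ and $Z_0\le2.65N_0$, and so
\[
N_k\le(B+1)\rho^kE_0\le\max\{3.29\sqrt5,\ 2\cdot2.65\}\,\rho^kN_0\le7.4\,\rho^kN_0 .
\]
By \eqref{norm} and $\|x^0\|\le t\|g^0\|$, we conclude that $\|g^k\|\le7.4\sqrt2\,\rho^k\|g^0\|$.
\end{proof}

\begin{remark}
The factor $\rho$ is attained by the example of Section \ref{example}. There $e_k=m_k=d_k=0$, so $\|\ell^k\|=\rho^k\|\ell^0\|$ by \eqref{keyid}. If $z^{-1}=z^0\ne0$, then $y^0$ and $v^0$ are linearly independent, so $\ell^0\neq0$. Since $\|\ell^k\|\le2\|y^k\|+\alpha\|y^{k-1}\|$, we get $\limsup\rho^{-k}\|z^k-z^*\|>0$.
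\end{remark}

\begin{proposition}\label{compare}
For every $t>0$ and every integer $n\ge1$, we have $\rho<t/\sqrt{1+t^2}$ and $\rho<(t/n)^{1/n}$. Moreover, $t\log(1/\rho)\to2\varphi^{-5/2}\approx0.6006$ as $t\to\infty$.
\end{proposition}
\begin{proof}
We have $1+\kappa=(r-1)(r^2+r-1)$, $1-\kappa=(r+1)(1+r-r^2)$ and $r^4\sigma^2=(r^2+r-1)(1+r-r^2)$. The first inequality is equivalent to $\sigma>(1-\kappa)/(3+\kappa)$. After squaring, this follows from
\[
(r^2+r-1)(r^3-2r+3)^2-r^4(r+1)^2(1+r-r^2)=(r-1)^2(2r^6+6r^5+3r^4-r^3+8r^2+3r-9)>0 .
\]
Next, $\log(1/\rho)=\operatorname{artanh}\sigma>\sigma$, and $t^2=(1+\kappa)/(1-\kappa)$ gives
\[
t\sigma=\Big(1+\frac1r-\frac1{r^2}\Big)\sqrt{\frac{r-1}{r+1}} .
\]
This increases with $r$ and tends to $2\varphi^{-5/2}$ as $r\to\varphi$, which proves the limit. If $r\ge5/4$, then $t\sigma\ge29/75>1/e$, so $\rho^n<e^{-n/(et)}\le t/n$. If $r<5/4$, then $t^2<29/99<1/3$. The first inequality then gives $\rho<\min\{t,1/2\}$, so $\rho^n<2^{1-n}t\le t/n$.
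\end{proof}

\section{Convergence of the Inexact Version}\label{secin}

We now replace $J(z^k)$ by an approximation $\bar z^k$:
\begin{equation}\label{inexact}
[\text{Inexact Version}]:\quad
\left\{\begin{array}{l}
z^{k+1}=z^k-\gamma(z^k-\bar z^k)+\beta\big[(2\bar z^k-z^k)-(2\bar z^{k-1}-z^{k-1})\big],\\[2pt]
\|\bar z^k-J(z^k)\|\le\delta_k\|z^k-\bar z^k\|,
\end{array}\right.
\end{equation}
where $\delta_k\ge0$ and $\sum_k\delta_k<\infty$. For $\beta=0$ this is the relative error criterion of \cite{TY}, up to a factor $\gamma$ in $\delta_k$. Write $\epsilon^k:=\bar z^k-J(z^k)$. For large $k$ we have $\delta_k\le1/2$, and therefore
\begin{equation}\label{err}
\|\epsilon^k\|\le2\delta_k\|g^k\|\le2\delta_k\|y^k\| .
\end{equation}

\subsection{Global Convergence}

\begin{theorem}\label{inexglob}
Let $\{z^k\}$ be generated by \eqref{inexact} under \eqref{range}. Then $g^k\to0$ and $\{z^k\}$ converges weakly to a solution of \eqref{prob}.
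\end{theorem}
\begin{proof}
In the proof of Theorem \ref{global}, replace $x^k,g^k,v^k$ by $x^k+\epsilon^k$, $g^k-\epsilon^k$, $v^k+2\epsilon^k$. The identities \eqref{pq} and \eqref{psi} remain valid. By \eqref{err}, for large $k$,
\[
\ip{x^k+\epsilon^k}{g^k-\epsilon^k}=\ip{x^k}{g^k}-\ip{\epsilon^k}{v^k}-\|\epsilon^k\|^2\ge-4\delta_k\|y^k\|^2\ge-8\delta_k\Psi_k .
\]
So $\Psi_{k+1}\le(1+16\delta_k)\Psi_k-\frac{1-\beta^2}{2-h}\|q^k\|^2$. As $\{\delta_k\}$ is summable, $\Psi_k$ converges and $q^k\to0$. Hence $\|y^k\|$ converges and $\|g^k\|\le(1+\delta_k)\|g^k-\epsilon^k\|\to0$. Lemma \ref{opial} completes the proof.
\end{proof}

\subsection{Linear Convergence}

\begin{theorem}\label{inexlin}
Let $\{z^k\}$ be generated by \eqref{inexact} with the parameters \eqref{par}. If $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$, or if \eqref{EB} holds for all large $k$, then $\|z^k-z^*\|=O(\rho^k)$.
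\end{theorem}
\begin{proof}
By Theorem \ref{inexglob}, there is $k_0$ such that \eqref{EB} and \eqref{err} hold for $k\ge k_0$. The bracket in \eqref{defect} now equals $(\gamma+2\beta)\epsilon^k-2\beta\epsilon^{k-1}$. So Lemma \ref{contr}, \eqref{err} and \eqref{norm} give a constant $C$, depending only on $t$, such that
\[
E_{k+1}\le\rho E_k+C(\delta_kE_k+\delta_{k-1}E_{k-1}),\qquad k>k_0 .
\]
Thus $M_k:=\max_{k_0\le j\le k}\rho^{-j}E_j$ satisfies $M_{k+1}\le\big(1+C\rho^{-2}(\delta_k+\delta_{k-1})\big)M_k$ and is bounded. The assertion follows from \eqref{norm}.
\end{proof}

\section{Further Study on the Assumption}\label{secas}

The parameters \eqref{par} depend on $a$, whereas \eqref{gppa} does not. Any upper bound for $a$ is again a modulus and may be used in its place. In fact no such bound is needed, because the estimate in Theorem \ref{main} (2) can be tested during the computation.

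Write $\operatorname{res}(z):=\|z-J(z)\|$. The following procedure keeps a current point $z$ and an auxiliary PPA sequence $\{\hat z^n\}$, with $z=\hat z^0$ initially. Stage $n=1,2,\dots$ has two steps.
\begin{itemize}
\item[(a)] Compute $\hat z^n=J(\hat z^{n-1})$, and replace $z$ by $\hat z^n$ if this lowers the residual. Set $\hat t=1/n$.
\item[(b)] Repeat the following $n^2$ times. Run $n$ iterations of \eqref{exact} from $z^{-1}=z^0=z$, with the parameters belonging to $\hat t$. If $\operatorname{res}(z^n)>11\rho(\hat t\,)^n\operatorname{res}(z)$, call the run a failure and increase $\hat t$ by $1/n$. In either case, replace $z$ by $z^n$ if this lowers the residual.
\end{itemize}

\begin{theorem}\label{free}
Let $z(M)$ be the current point after $M$ resolvent evaluations. If $T^{-1}$ is Lipschitz continuous at $0$ with modulus $a$, then $\limsup_{M\to\infty}\|z(M)-z^*\|^{1/M}\le\rho(a/c)$.
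\end{theorem}
\begin{proof}
The residual of $z$ never increases. It tends to $0$ by step (a) and Theorem \ref{global} with $(\gamma,\beta)=(1,0)$. So eventually $\|z-z^*\|\le(1+t)\operatorname{res}(z)\to0$. By the last assertion of Theorem \ref{global}, in all late stages every run with $\hat t\in[t,t+1]$ has all its residuals below $c\tau$. Such a run satisfies \eqref{EB} with $\hat t$ in place of $t$, and so does not fail, by Theorem \ref{main} (2).

Hence, in a late stage $n$, at most $nt$ runs fail and $\hat t\le t+1/n$ throughout. Every other run multiplies the residual by at most $11\rho(t+1/n)^n$. The stage therefore uses $n^3+O(n^2)$ evaluations and multiplies the residual by at most $\rho(t)^{(1-o(1))n^3}$. Its cost is negligible compared with the total cost of the earlier stages, and the assertion follows.
\end{proof}

\section{Discussion on the Optimality}\label{secopt}

We now ask whether other schemes can do better. In this section $\vartheta:=\arctan t$ and
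\[
\Omega:=\{\lambda\in\mathbb C:\ \re\lambda<0\ \text{ or }\ |\lambda|<1\}.
\]
For $\lambda\notin\Omega$, multiplication by $a/\lambda$ is monotone and $a$-Lipschitz. The principal branch of the arctangent satisfies
\begin{equation}\label{arctan}
2\re\arctan\lambda=\operatorname{Arg}\,(1-|\lambda|^2+2i\re\lambda),
\end{equation}
and so it maps $\Omega$ conformally onto the strip $-\pi/2<\re\chi<\pi/4$.

\subsection{Stationary Schemes}

A \emph{stationary scheme} with memory $m\ge1$ starts from $z^0,\dots,z^{m-1}$ and has the form
\begin{equation}\label{stsch}
z^{k+1}=\sum_{j=0}^{m-1}\big(\xi_jz^{k-j}+\xi_j'J(z^{k-j})\big),\qquad \sum_{j=0}^{m-1}(\xi_j+\xi_j')=1 .
\end{equation}
The real coefficients may depend on $a$ and $c$. This class contains \eqref{gppa}, \eqref{exact} and the inertial variants of the PPA with constant coefficients.

We rely on two general ideas from the literature. One is to bound the rates of all stationary algorithms through their transfer functions \cite{LS,WCJG}. The other is to obtain worst-case trajectories by duality \cite{VL}, here as superpositions of spirals; see \cite{Her} and the work of Pokutta and Stellato discussed there. The main difficulty is that monotonicity must hold between all pairs of iterates. The next two lemmas reduce this to consecutive pairs. We write $C_j$ for the Chebyshev polynomial with $C_j(\cos\theta)=\cos j\theta$, and use square brackets for divided differences.

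\begin{lemma}\label{cheb}
Let $X>1$, $u_1\in[0,1]$, $1-u_1\le\frac{17}4(X-1)$ and $-1\le u_2<u_1$. Then $C_j[X,u_2]\le C_j[X,u_1]$ for all $j\ge1$.
\end{lemma}
\begin{proof}
The claim is equivalent to $C_j[X,u_1,u_2]\ge0$, and also to $C_j[u_1,u_2]\le C_j[X,u_1]$. For $j=1,2,3$, the second divided difference equals $0$, $2$ and $4(X+u_1+u_2)>0$. For $j=4$ it equals
\[
4\big((X+u_1+u_2)^2+X^2+u_1^2+u_2^2\big)-8\ \ge\ 2(X+u_1)^2+4X^2+4u_1^2-8 .
\]
This is nonnegative if $u_1\ge1/3$. If $u_1<1/3$, then $X>59/51$, and it is at least $6X^2-8>0$.

Let $j\ge5$, and write $u_i=\cos\theta_i$ with $\theta_1\in[0,\pi/2]$ and $\theta_2\in(\theta_1,\pi]$. On $[\cos(\pi/j),\infty)$ the polynomial $C_j$ is convex and increases from the value $-1$. So if $\theta_1\le\pi/j$, the secant line through $u_1$ and $X$ lies below $C_j$ on $[\cos(\pi/j),u_1]$, and below $-1$ further to the left. This proves the claim in that case.

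Let $\theta_1>\pi/j$. Then $\frac{17}4(X-1)>2\sin^2\frac\pi{2j}\ge\frac9{2j^2}$, so $(j^2-1)(X-1)>1$. The Taylor coefficients of $C_j$ at $1$ are nonnegative, whence
\[
C_j[X,u_1]\ge\frac{j^2(X-1)+\frac16j^2(j^2-1)(X-1)^2}{\frac{21}4(X-1)}\ge\frac29j^2 .
\]
We may assume $\cos j\theta_1>\cos j\theta_2$, since otherwise $C_j[u_1,u_2]\le0$. Put $S:=(\theta_1+\theta_2)/2$ and $\Delta:=(\theta_2-\theta_1)/2$. Then $S>2\pi/j$, because $\pi<j\theta_1<j\theta_2\le4\pi-j\theta_1$ would give $\cos j\theta_2\ge\cos j\theta_1$. We have
\[
C_j[u_1,u_2]=\frac{\sin jS\,\sin j\Delta}{\sin S\,\sin\Delta}\le\frac{\min\{j,1/\sin\Delta\}}{\sin S}.
\]
If $S\le\pi/2$, this is at most $j/\sin(2\pi/j)\le j^2/4.75$. Otherwise $\pi/2<S\le3\pi/4$, and $\Delta\ge S-\pi/2$ gives $\sin\Delta\ge|\cos S|$. On this interval, $\min\{j,1/|\cos S|\}/\sin S$ is largest when $|\cos S|=1/j$, where it equals $j^2/\sqrt{j^2-1}\le j^2/\sqrt{24}$. Both bounds are below $\frac29j^2$.
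\end{proof}

Let $\Gamma:=\{\zeta\in\mathbb C:|\zeta|=\rho\}$ and $D:=\{|\zeta|\ge\rho\}\cup\{\infty\}$. Let $\mathcal Q$ be the set of finite sums $q(\zeta)=\sum_{j\ge1}\omega_j|1-\zeta^j|^2$ on $\Gamma$, with $\omega_j\ge0$. For $q\in\mathcal Q$, let $\psi_q:D\to[0,\pi/2)$ be the harmonic extension of $\arctan q$. Put
\[
L:=r^2\sigma,\qquad A_*:=\arctan\frac{\sqrt{r^2-1}}r,\qquad F_1(A):=\arctan\frac{\tan A}\sigma\quad(0\le A<\pi/2).
\]
By Lemma \ref{ident} ii),
\begin{equation}\label{astar}
\sqrt{1-\sigma^2}\,\sin A_*=1-r^{-2}.
\end{equation}

\begin{lemma}\label{mult}
Every $q\in\mathcal Q$ satisfies $\psi_q(\infty)-L\psi_q(1)\le F_1(A_*)-LA_*$.
\end{lemma}
\begin{proof}
Let $X:=(1+\rho^2)/(2\rho)=(1-\sigma^2)^{-1/2}$ and $u_0:=s^2X>0$. The Poisson kernel of $D$ at the point $1$ is $\sigma X/(X-\cos\theta)$. Hence
\begin{equation}\label{poisson}
\psi_q(\infty)-L\psi_q(1)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{u_0-\cos\theta}{X-\cos\theta}\,\arctan q(\rho e^{i\theta})\,d\theta .
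\end{equation}
Also $X-u_0=r^2(1+1/X)(X-1)$, where $1<r^2(1+1/X)<2\varphi^2<21/4$. So $u_0<1$, and Lemma \ref{cheb} applies to every $u_1\in[u_0,1]$. For $\zeta=\rho e^{i\theta}$,
\[
\frac{q(\zeta)}{|1-\zeta|^2}=\sum_j\omega_j\rho^{j-1}C_j[X,\cos\theta].
\]
Let $\omega$ be the value of this quotient at $\cos\theta=u_0$. By Lemma \ref{cheb}, the quotient is at most $\omega$ for $\cos\theta\le u_0$ and at least $\omega$ for $\cos\theta\ge u_0$. So replacing $q$ by $\omega|1-\zeta|^2$ does not decrease \eqref{poisson}, and we may assume that $q$ has this form.

We claim that then $\psi_q(\infty)=F_1(\psi_q(1))$. This is clear if $\omega=0$. If $\omega>0$, choose $w$ with $|w|<\rho$ and $w+\rho^2/w=1+\rho^2-i/\omega$. On $\Gamma$,
\[
1+iq(\zeta)=\frac{i\omega\rho^2}{w}\Big(1-\frac w\zeta\Big)\Big(1-\frac w{\bar\zeta}\Big).
\]
The right side has a harmonic argument on $D$, one branch of which is therefore $\psi_q$. With $A:=\psi_q(\infty)$ we get $w=i|w|e^{-iA}$. The real part of the equation for $w$ then reads $(|w|^2+\rho^2)\sin A=(1+\rho^2)|w|$. Thus $\psi_q(1)$ is an argument of
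\[
e^{iA}(1-w)^2=e^{iA}-2i|w|-|w|^2e^{-iA}=(1-|w|^2)(\cos A+i\sigma\sin A),
\]
which proves the claim.

Finally, $F_1'(A)=\sigma/(\sigma^2+(1-\sigma^2)\sin^2A)$ is decreasing, and $F_1'(A_*)=L$ by \eqref{astar} and Lemma \ref{ident} iv). So $F_1(A)-LA$ is maximal at $A_*$.
\end{proof}

\begin{lemma}\label{pick}
Let $\lambda:D\to\Omega$ be holomorphic near $D$, with $\lambda(1)=0$ and $\lambda(\infty)=-t$. Then for every $q\in\mathcal Q$ there is a point of $\Gamma$ at which $|\lambda|^2-1+2q\re\lambda\ge0$.
\end{lemma}
\begin{proof}
Suppose not, and let $U:=2\re\arctan\lambda+\psi_q$. This harmonic function takes values in $(-\pi,\pi)$. By \eqref{arctan}, on $\Gamma$ the sign of $\cos U$ is that of $1-|\lambda|^2-2q\re\lambda$, which is positive. So $\max_D|U|<\pi/2$ by the maximum principle. Moreover $U(1)=\psi_q(1)$ and $U(\infty)=\psi_q(\infty)-2\vartheta$.

The interior of $D$ is a disc in the Riemann sphere, in which the points $1$ and $\infty$ have hyperbolic distance $\eta:=\log\frac{1+\rho}{1-\rho}$. Note that $\cosh\eta=1/\sigma$. On this disc, $U$ is the real part of a holomorphic map into the strip $|\re\chi|<\pi/2$, and the map is not onto. The hyperbolic metric of the strip is $|d\chi|/\cos(\re\chi)$. Let $G(x):=\arctan\sinh x$, so that $(G^{-1})'=1/\cos$. The Schwarz--Pick lemma gives $G^{-1}(U(1))-G^{-1}(U(\infty))<\eta$, that is,
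\begin{equation}\label{sp}
2\vartheta<\psi_q(\infty)+F_2(\psi_q(1)),\qquad F_2(A):=G(\eta-G^{-1}(A)).
\end{equation}
The derivative $F_2'(A)=-\sigma/(1-\sqrt{1-\sigma^2}\sin A)$ is decreasing, and $F_2'(A_*)=-L$ by \eqref{astar}. So $F_2(A)+LA\le F_2(A_*)+LA_*$. Together with \eqref{sp} and Lemma \ref{mult}, this yields $2\vartheta<F_1(A_*)+F_2(A_*)$.

On the other hand,
\[
\tan F_1(A_*)=\frac{\sqrt{r^2-1}}{r\sigma},\qquad
\tan F_2(A_*)=\frac{\sqrt{1-\sigma^2}-\sin A_*}{\sigma\cos A_*}=\frac{(r^2-1)^{3/2}}{r^3\sigma}.
\]
By Lemma \ref{ident} iv), $r^4\sigma^2-(r^2-1)^2=(2r^2-1)(2-r^2)$, and therefore
\[
\cot\big(F_1(A_*)+F_2(A_*)\big)=\frac{2-r^2}{r\sigma\sqrt{r^2-1}}=\frac{-\kappa}{\sqrt{1-\kappa^2}}=\cot2\vartheta .
\]
Both angles lie in $(0,\pi)$, so they are equal. This is a contradiction.
\end{proof}

\begin{theorem}[Optimality among stationary schemes]\label{stat}
For all $a,c>0$ and every scheme \eqref{stsch}, there are a separable Hilbert space, a maximal monotone operator $T$ with a zero $z^*$, and starting points, such that \eqref{EB} holds for all $k\ge0$ and
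\[
\|z^k-z^*\|\ge\rho^k\|z^0-z^*\|>0\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
We take $z^*=0$. Define
\[
Q(\zeta):=\zeta^m-\sum_j\xi_j\zeta^{m-1-j},\qquad P(\zeta):=Q(\zeta)-\sum_j\xi_j'\zeta^{m-1-j},\qquad \lambda:=-tP/Q .
\]
Both polynomials are monic of degree $m$, and $P(1)=0$. A sequence with $z^k=\zeta^k(x+g)$ and $J(z^k)=\zeta^kx$ obeys \eqref{stsch} whenever $P(\zeta)x+Q(\zeta)g=0$.

Suppose first that $Q(\zeta)=0$ or $\lambda(\zeta)\notin\Omega$ for some $\zeta\in\mathbb C$ with $|\zeta|\ge\rho$. On $\mathbb C=\mathbb R^2$, let $T^{-1}$ be the zero map if $Q(\zeta)=0$, and multiplication by $a/\lambda(\zeta)$ otherwise. Then $T^{-1}$ is monotone and $a$-Lipschitz, and $z^k=\zeta^k$ obeys \eqref{stsch}. This proves the theorem in this case.

In the remaining case, Lemma \ref{pick} applies to $\lambda$. Put $f_0:=|\lambda|^2-1$ and $f_j:=|1-\zeta^j|^2\re\lambda$ for $j\ge1$. For each $n$, the convex hull of the compact set $(f_0,\dots,f_n)(\Gamma)$ meets $\mathbb R^{n+1}_+$. Indeed, strict separation would otherwise give weights $\omega_j\ge0$ with $\max_\Gamma\sum_{j=0}^n\omega_jf_j<0$. After a small increase of $\omega_0$ we could divide by it and contradict Lemma \ref{pick}. So for each $n$, some probability measure on $\Gamma$ gives nonnegative integrals to $f_0,\dots,f_n$. A weak-$*$ cluster point $\Pi$ of these measures satisfies $\int f_j\,d\Pi\ge0$ for all $j\ge0$.

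Regard $L^2(\Pi;\mathbb C)$ as a real Hilbert space, and define its elements $x^k(\zeta):=t\zeta^k$ and $g^k(\zeta):=\lambda(\zeta)\zeta^k$. Then
\[
t^2\|g^k\|^2-\|x^k\|^2=t^2\rho^{2k}\!\int f_0\,d\Pi\ge0,\qquad
\ip{x^k-x^{k+j}}{g^k-g^{k+j}}=t\rho^{2k}\!\int f_j\,d\Pi\ge0
\]
for $j\ge1$. Letting $j\to\infty$ gives $\ip{x^k}{g^k}\ge0$. Hence $(0,0)$ and the pairs $(x^k,g^k/c)$ lie in the graph of a maximal monotone operator $T$. The points $z^k:=x^k+g^k$ satisfy $J(z^k)=x^k$, \eqref{stsch} and \eqref{EB}. Finally, $\|z^k\|=\rho^k\|z^0\|$ and $\|z^0\|\ge\|x^0\|=t$.
\end{proof}

\subsection{Arbitrary Deterministic Methods}

The operator constructed above need not satisfy the Lipschitz inequality away from the iterates. We next give a bound that holds for globally Lipschitz $T^{-1}$, and that also covers restarted and adaptive methods. Set
\[
\underline\rho:=\frac{\sin(2\vartheta/3)}{\sin(2(\pi-\vartheta)/3)} .
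\]
This is a convergence factor of the kind obtained by conformal mapping in the theory of Krylov methods; see \cite{BGT} for lens-shaped sets. The passage to arbitrary methods is the resisting oracle technique of \cite{Nem}, which is also used in \cite{PR}.

\begin{lemma}\label{ratio}
For every $t>0$ we have $\underline\rho\ge\rho^{4/3}$.
\end{lemma}
\begin{proof}
Put $w:=r^2-1\in(0,\varphi)$ and $y:=\frac12+\cos\frac{2\pi-4\vartheta}3\in(0,\frac32)$. Differentiating, with $\kappa=-\cos2\vartheta$ and Lemma \ref{ident} ii), iv), we find
\[
\frac{d\log\rho}{d\vartheta}=\frac{2\sqrt{w+1}}{(2w+1)\sqrt w},\qquad \frac{d\log\underline\rho}{d\vartheta}=\frac2{\sqrt3\,y}.
\]
Both factors tend to $1$ as $\vartheta\to\pi/2$. So it suffices to show that $16y^2\ge3w(2w+1)^2/(w+1)$. The triple angle formula gives
\[
(y-1)\sqrt{2y+1}=\kappa=(w-1)\sqrt{w+1}.
\]
The left side increases with $y>0$, so $y$ lies between $w$ and $1$.

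If $w\le1$, then $y^2(3-2w)\ge y^2(3-2y)=1-\kappa^2=w(1+w-w^2)$. The claim follows from
\[
16(w+1)(1+w-w^2)-3(2w+1)^2(3-2w)=7+2w-12w^2+8w^3>0 .
\]
If $1<w<\varphi$, then $y-1\ge(w-1)\sqrt{(w+1)/(2w+1)}\ge\frac34(w-1)$. So
\[
16y^2\ge(3w+1)^2\ge12w^2+2\ge12w^2+\frac{3w}{w+1}=\frac{3w(2w+1)^2}{w+1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{det}
Let $H$ be infinite dimensional and $z^0\in H$. Consider any deterministic method that computes $z^{k+1}$ from $z^0,J(z^0),\dots,J(z^k)$. There is a maximal monotone operator $T$, whose inverse is affine and $a$-Lipschitz on $H$, such that
\[
\|z^k-z^*\|\ge\underline\rho^{\,k}\|z^0-z^*\|\ge\rho^{4k/3}\|z^0-z^*\|>0\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
After a translation, $z^0=0$. With $\chi=\arctan\lambda$, the function $\sin(2\chi/3)/\sin(2(\pi+\chi)/3)$ is a M\"obius function of $e^{4i\chi/3}$. It maps $\Omega$ conformally onto the unit disc, sending $0$ to $0$ and $-t$ to $-\underline\rho$. Let $\Lambda$ be its inverse. The boundary values of $\Lambda$ lie outside $\Omega$.

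Let $H_0$ be the complex $L^2$ space of the unit circle with normalized arc length, regarded as a real Hilbert space. Define $T_0$ by $T_0^{-1}(f):=1+af/\Lambda$. It is maximal monotone, its inverse is $a$-Lipschitz, and its zero is the constant function $1$. Its resolvent is
\[
J_0(f)=hf+1-h,\qquad h:=t/(t+\Lambda).
\]
Let $b(w):=(w+\underline\rho)/(1+\underline\rho w)$, and let $V_k:=\{b^{-k}f:f\in\mathcal H^2,\ f(0)=0\}$, where $\mathcal H^2$ is the Hardy space. These closed subspaces have the following properties.
\begin{itemize}
\item $V_k$ has finite codimension in $V_{k+1}$. The union of the $V_k$ is dense, since $f\perp V_k$ implies $\bar f\in b^k\mathcal H^2$.
\item $J_0(V_k)\subset V_{k+1}$, since $bh$ is bounded and holomorphic in the disc and $h(0)=1$.
\item $\operatorname{dist}(1,V_k)\ge\underline\rho^{\,k}$, since $\|1-b^{-k}f\|=\|b^k-f\|\ge|b(0)|^k$ when $f\in\mathcal H^2$ and $f(0)=0$.
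\end{itemize}

For a linear isometry $W:H_0\to H$, let $T$ be the direct sum of $WT_0W^*$ on the range of $W$ and of $I/a$ on its orthogonal complement. Then $T^{-1}$ is affine and $a$-Lipschitz, $z^*=W1$, and
\begin{equation}\label{oracle}
J(z)=WJ_0(W^*z)+\tfrac t{1+t}(z-WW^*z).
\end{equation}
We construct $W$ as the method runs. First define it on $V_0$, with a range of infinite codimension. When the method has produced $z^k$, extend $W$ to $V_{k+1}$ so that $W(V_{k+1}\ominus V_k)$ is orthogonal to $WV_k$ and to $z^0,\dots,z^k$. Answer the query by \eqref{oracle}, with $(W|_{V_k})^*z^k\in V_k$ in place of $W^*z^k$. This uses $W$ only on $V_{k+1}$.

By density, $W$ extends to $H_0$, and by construction $W^*z^k=(W|_{V_k})^*z^k$ for all $k$. So all answers agree with $T$. Therefore $\|z^k-z^*\|\ge\|W^*z^k-1\|\ge\underline\rho^{\,k}$, while $\|z^0-z^*\|=1$. Lemma \ref{ratio} gives the second inequality.
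\end{proof}

\section{Application to ADMM}\label{secadmm}

Let $\mathcal A$ and $\mathcal B$ be maximal monotone, let $\lambda>0$, and let $J_{\lambda\mathcal A}$ and $J_{\lambda\mathcal B}$ be the resolvents of $\lambda\mathcal A$ and $\lambda\mathcal B$. By \cite{EB}, there is a maximal monotone operator $S$ whose reflected resolvent for $c=1$ is
\[
R=(2J_{\lambda\mathcal A}-I)(2J_{\lambda\mathcal B}-I),
\]
and $J_{\lambda\mathcal B}$ maps zeros of $S$ to zeros of $\mathcal A+\mathcal B$. For the problem $\min_xf(x)+g(Mx)$, the choice $\mathcal A=\partial[f^*\circ(-M^\top)]$ and $\mathcal B=\partial g^*$ turns \eqref{gppa} with $T=S$ into the generalized ADMM \cite{EB,TY}. Here $c=1$ is dictated by the splitting, so the rate cannot be improved by increasing $c$. The scheme \eqref{exact} needs the same two subproblems per iteration.

\begin{corollary}
Let $S^{-1}$ be Lipschitz continuous at $0$ with modulus $a$, and let $\{z^k\}$ be generated by \eqref{exact} and \eqref{par} with $T=S$ and $t=a$. Then $p^k:=J_{\lambda\mathcal B}(z^k)$ satisfies $\|p^k-p^*\|=O(\rho(a)^k)$ for a zero $p^*$ of $\mathcal A+\mathcal B$.
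\end{corollary}
\begin{proof}
Take $p^*=J_{\lambda\mathcal B}(z^*)$, and use Theorem \ref{main} and the nonexpansiveness of $J_{\lambda\mathcal B}$.
\end{proof}

\section{Conclusion}\label{seccon}

One constant momentum term lowers the best linear factor of the generalized PPA from $t/\sqrt{1+t^2}$ to $\rho(t)$, under the same assumption on $T$ and with one resolvent per iteration. The new factor is below the known restart bound for every $t$. When the Lipschitz inequality is required along the iterates, it is the exact optimum over all stationary schemes. For arbitrary deterministic methods under the full condition of Definition \ref{lip}, the optimal factor lies in $[\underline\rho,\rho]\subset[\rho^{4/3},\rho]$, and we have not determined its exact value. Variable proximal parameters and problems with more than one solution also remain to be studied.

\begin{thebibliography}{99}

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

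\bibitem{BGT} B. Beckermann, S. A. Goreinov and E. E. Tyrtyshnikov, \emph{Some remarks on the Elman estimate for GMRES}, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 772--778.

\bibitem{BN} R. I. Bo\c{t} and D.-K. Nguyen, \emph{Fast Krasnosel'skii--Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$}, arXiv:2206.09462.

\bibitem{DLY} L. Ding, H. Lu and J. Yang, \emph{On the local linear convergence of operator splitting methods for conic programming}, arXiv:2608.16054.

\bibitem{EB} J. Eckstein and D. P. Bertsekas, \emph{On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators}, Math. Program., 55 (1992), pp. 293--318.

\bibitem{GY} G. Gu and J. Yang, \emph{On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems}, arXiv:1905.04537.

\bibitem{Her} M. Hernanz, \emph{The optimal rate constant of heavy-ball momentum on smooth strongly convex functions}, arXiv:2611.12310.

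\bibitem{Kim} D. Kim, \emph{Accelerated proximal point method for maximally monotone operators}, Math. Program., 190 (2021), pp. 57--87.

\bibitem{LS} L. Lessard and P. Seiler, \emph{Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate}, arXiv:1904.09046.

\bibitem{Lie} F. Lieder, \emph{On the convergence rate of the Halpern-iteration}, Optim. Lett., 15 (2021), pp. 405--418.

\bibitem{Nem} A. S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992), pp. 153--175.

\bibitem{Ou} H. Ouyang, \emph{Linear convergence of generalized proximal point algorithms for monotone inclusion problems}, arXiv:2203.10720.

\bibitem{PR} J. Park and E. K. Ryu, \emph{Exact optimal accelerated complexity for fixed-point iterations}, Proc. Mach. Learn. Res., 162 (2022), pp. 17420--17457.

\bibitem{Rock} R. T. Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM J. Control Optim., 14 (1976), pp. 877--898.

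\bibitem{TY} M. Tao and X. Yuan, \emph{On the optimal linear convergence rate of a generalized proximal point algorithm}, J. Sci. Comput., 74 (2018), pp. 826--850. Statements are numbered as in arXiv:1605.05474.

\bibitem{VL} B. Van Scoy and L. Lessard, \emph{Integral quadratic constraints: exact convergence rates and worst-case trajectories}, arXiv:1903.07668.

\bibitem{WCJG} W. Wu, J. Chen, M. R. Jovanovi\'c and T. T. Georgiou, \emph{Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm}, arXiv:2409.19882.

\bibitem{YKSR} T. Yoon, J. Kim, J. J. Suh and E. K. Ryu, \emph{Optimal acceleration for minimax and fixed-point problems is not unique}, in Proceedings of the 41st International Conference on Machine Learning, 2024.

\end{thebibliography}
\end{document}
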